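\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}

\title{The sample cost of adaptivity in statistical adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-sample algorithm that tolerates an oblivious adversary can be made to tolerate
the corresponding adaptive adversary, with a loss of $\eps$ in its success probability,
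by running it on a random subsample of $m$ points. This was conjectured by Blanc, Lange,
Malik, and Tan. Blanc and Valiant proved it with $m=O(n^4\log^2 d/\eps^4)$, where $d$ is
the number of ways in which one point can be corrupted.

We show that the optimal bound is $m=\Theta(n^3\log^2 d/\eps^2)$, for all $\eps$ between
$\exp(-n^{1/4})$ and a small constant. We also determine the optimal $m$ for each of the
three standard noise models over a large domain $\X$. It is $\Theta(n^2\log|\X|/\eps^2)$
for additive noise, $\Theta(n^3/\eps^2)$ for subtractive noise, and
$\Theta(n^3\log|\X|/\eps^2)$ for nasty noise. Finally, we show that replacing subsampling
by any other transformation saves at most a logarithmic factor.
\end{abstract}

\section{Introduction}

An adversary can corrupt data before or after the data is drawn. An \emph{oblivious}
adversary replaces the true distribution $\D$ by a nearby one, and the algorithm receives
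independent draws from the replacement. An \emph{adaptive} adversary sees a sample from
$\D$ and then edits it. Algorithms are easier to analyze against the first adversary,
while the second is the more cautious model.

Blanc, Lange, Malik, and Tan~\cite{BLMT22} asked whether guarantees against the first can
always be transferred to the second. They proposed the \emph{subsampling filter}: request
$m$ points, and run the given $n$-sample algorithm on $n$ of them chosen at random. For
additive noise over a domain $\X$, they proved that $m=O(n^4\log|\X|/\eps^2)$ brings the
two adversaries within $\eps$ of each other, and they conjectured a polynomial bound in
general. Blanc and Valiant~\cite{BV25} proved such a bound for all noise models given by a
cost of moving individual points, a class that captures the standard models. Their bound
is $m=O(n^4\log^2 d/\eps^4)$, where the \emph{degree} $d\le|\X|$ is the largest number of
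points to which one point can be moved. They also proved lower bounds of
$\tilde\Omega(n^2)$ and $\tilde\Omega(n\log d)$. To our knowledge these are the best
previous bounds. They leave the exponents of $n$, $\log d$, and $1/\eps$ all undetermined.

\begin{question}\label{q}
How many samples does it take to neutralize an adaptive adversary?
\end{question}

\subsection{Our contributions}

We answer Question~\ref{q} up to constant factors for the subsampling filter, and up to a
logarithmic factor for arbitrary transformations. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Noise model & Previous upper bound & This paper\\
\hline
Worst cost of degree $d$ & $O(n^4\log^2 d/\eps^4)$ \cite{BV25} & $\Theta(n^3\log^2 d/\eps^2)$\\
Nasty & $O(n^4\log^2|\X|/\eps^4)$ \cite{BV25} & $\Theta(n^3\log|\X|/\eps^2)$\\
Subtractive & $O(n^4/\eps^4)$ \cite{BV25} & $\Theta(n^3/\eps^2)$\\
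Additive & $O(n^4\log|\X|/\eps^2)$ \cite{BLMT22} & $\Theta(n^2\log|\X|/\eps^2)$\\
\hline
\end{tabular}
\caption{The sample size needed by the subsampling filter, for a fixed budget
$\eta\in(0,\frac14]$, large $n$, and $\exp(-n^{1/4})\le\eps\le\eps_0(\eta)$. The lower
bounds assume $d\ge5$ in the first row and $|\X|\ge n^3$ in the others.}
\label{tab}
\end{table}

\subsubsection{A cubic bound for every cost function}

The informal statements in this section refer to the parameter range of Table~\ref{tab}.

\begin{theorem}[Main result; see Theorem~\ref{thm:main-f}]\label{thm:main}
For every cost function of degree $d$ and every $n$-sample algorithm, subsampling from
$m=O(n^3\log^2 d/\eps^2)$ points makes the adaptive adversary $\eps$-equivalent to the
oblivious one.
\end{theorem}

Like~\cite{BV25}, we describe the adversary's strategy by a few corrupted points. We do not,
however, try to make the remaining points look independent. Instead we differentiate the
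adversary's optimal value along the segment from $\D$ to the empirical distribution. The
derivative is the generalization error of a single data-dependent statistical query, which
we bound by describing the query at many levels of accuracy.

\subsubsection{Sharper bounds for the standard noise models}

\begin{theorem}[See Theorem~\ref{thm:std-f}]\label{thm:std}
It suffices to take $m=O(n^3\log|\X|/\eps^2)$ for nasty noise, $m=O(n^3/\eps^2)$ for
subtractive noise, and $m=O(n^2\log|\X|/\eps^2)$ for additive noise.
\end{theorem}

\subsubsection{Matching lower bounds}

\begin{theorem}[See Theorem~\ref{thm:lb-f}]\label{thm:lb}
All four bounds of Theorems~\ref{thm:main} and~\ref{thm:std} are optimal for the
subsampling filter, up to constant factors.
\end{theorem}

Thus deletions are more expensive to neutralize than insertions by a factor of
$n/\log|\X|$. Also, the linear dependence on $\log|\X|$ obtained in~\cite{BLMT22} for
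additive noise extends to nasty noise, but not to all cost functions.

It was shown in~\cite{BLMT22} that subsampling is within a quadratic blowup of the best
possible transformation. For worst-case algorithms it is much closer.

\begin{theorem}[See Theorem~\ref{thm:all-f}]\label{thm:all}
In each of the four settings, unless $d$ or $|\X|$ is doubly exponential in
$n^{\Omega(1)}$, no transformation improves on subsampling by more than a logarithmic factor.
\end{theorem}

\subsection{Other related work}

\paragraph{Specific tasks.}
Canonne et al.~\cite{CHLLN23} proved a polynomial separation between the two adversaries for
Gaussian mean testing. Lechner, Bie, and Kamath~\cite{LBK25} separated them for distribution
learning over an infinite domain. For simple binary hypothesis testing the two sample
complexities are comparable after a small change in the budget~\cite{VPJ26}.

\paragraph{Sampling dense constraint satisfaction problems.}
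The adaptive adversary solves a random sub-instance of a dense optimization problem with
arity $n$, alphabet size $d$, and a budget constraint. For constant arity and alphabet size,
$\tilde O(\eps^{-4})$ sampled variables were long known to determine the value of a dense
Max-CSP~\cite{AFKK03,RV07}. Bei and Wu~\cite{BW26} recently improved this to $O(\eps^{-2})$;
see also Bender and Krauthgamer~\cite{BK26} for Max-Cut. The rate $\eps^{-2}$ is therefore
not new in that setting. Our subject is the dependence on a growing arity and alphabet, in the
presence of a budget.

\paragraph{Techniques.}
The upper bound combines standard tools: the envelope theorem~\cite{Dan67},
chaining~\cite{Dud67}, sample compression~\cite{LW86}, a self-normalized exponential
inequality as in~\cite{BT08}, and a one-sided mean estimator in the style of
Catoni~\cite{Cat12}. Adversaries that encode majorities of the sample already appear in the
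lower bound of~\cite{BLMT22}. Our $\log^2 d$ lower bound uses the row-and-column protocol for
equality with simultaneous messages~\cite{Amb96,BK97}. Theorem~\ref{thm:all} uses the
moment-matching priors of Cai and Low~\cite{CL11}.

\subsection{Discussion and future work}

\paragraph{Scope.}
Our general theorem is for the cost functions of~\cite{BV25}. We do not treat the wider class
of all costs closed under mixtures that is considered in~\cite{BLMT22}. Our lower bounds concern
equivalence in the sense of~\cite{BLMT22}, which asks that the extreme acceptance probabilities
be preserved for every distribution.

\paragraph{Future work.}
It would be interesting to find a natural estimation task whose sample complexity increases
cubically under adaptivity. It also remains open whether the logarithmic loss in
Theorem~\ref{thm:all} is necessary, and whether the extra factor in Theorem~\ref{thm:main-f}
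for $\eps<\exp(-n^{1/4})$ can be removed.

\section{Preliminaries}

The domain $\X$ is finite with $|\X|\ge 2$, and $\U(S)$ is the uniform distribution on a
multiset $S$. For a signed measure $\nu$ and a function $g$ we write
$\nu(g)=\sum_x\nu(x)g(x)$. We write $a_+=\max(a,0)$, and $\|Y\|_2=(\E Y^2)^{1/2}$ for a random
variable $Y$.

An $n$-sample algorithm is identified with its acceptance probability $\A:\X^n\to[0,1]$.
Algorithms with other outputs are covered by composing them with a test of the output. We often
use that moving $Q$ by $a$ in total variation distance changes $\E_{Q^n}[\A]$ by at most $na$.
We also use that $n$ draws from $[m]$ with and without replacement are within total variation
distance $n^2/m$.

\section{Adversarial noise models}

A noise model specifies which distributions $Q$ are \emph{corruptions} of a distribution $P$.

\begin{definition}[Cost functions and degree~\cite{BV25}]
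A cost function is a map $c:\X\times\X\to[0,\infty]$ with $c(x,x)=0$. Its degree is
$\max_x|\{y:c(x,y)<\infty\}|$. Given a budget $\eta>0$, we call $Q$ a corruption of $P$ if some
coupling $\mu$ of $P$ and $Q$ has $\mu(c)\le\eta$.
\end{definition}

\begin{definition}[Standard models]
Let $\eta\in(0,1)$. \emph{Nasty noise} is the model with $c(x,y)=\mathbf 1[x\ne y]$. In
\emph{subtractive noise} the corruptions of $P$ are the distributions $Q\le P/(1-\eta)$. In
\emph{additive noise} they are the mixtures $(1-\eta)P+\eta\mathcal E$ with $\mathcal E$ arbitrary.
\end{definition}

Fix a noise model and an $n$-sample algorithm $\A$. The value of the oblivious adversary is
\[
F(P):=\sup\Big\{\E_{Q^n}[\A]\ :\ Q\text{ is a corruption of }P\Big\}.
\]
Against an algorithm $\A':\X^*\to[0,1]$ that requests $m$ points, the value of the adaptive
adversary is
\[
\text{Adaptive-Max}(\A',\D,m):=\E_{S\sim\D^m}
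\Big[\sup\big\{\A'(\hat S):\U(\hat S)\text{ is a corruption of }\U(S)\big\}\Big].
\]

\begin{definition}[Equivalence~\cite{BLMT22}]
We say that $\A'$ is \emph{$(n,m,\eps)$-equivalent} to $\A$ if
$|\text{Adaptive-Max}(\A',\D,m)-F(\D)|\le\eps$ for every $\D$, and the same holds with
$1-\A$ and $1-\A'$ in place of $\A$ and $\A'$.
\end{definition}

The algorithm $\A_{\rm sub}$ runs $\A$ on $n$ independent draws from $\U(\hat S)$. The multiset
$\hat S$ may have any size, and corruptions with rational probabilities are dense among the
corruptions of $\U(S)$. So, as observed in~\cite{BLMT22},
$\text{Adaptive-Max}(\A_{\rm sub},\D,m)=\E[F(\U(S))]$. The quantity to be bounded is therefore
\[
\gap(\A,\D,m):=\E_{S\sim\D^m}[F(\U(S))]-F(\D).
\]
If $|\gap(\A,\D,m)|\le\eps$ for all $\A$ and $\D$, then $\A_{\rm sub}$ is
$(n,m,\eps)$-equivalent to $\A$ for all $\A$.

In~\cite{BV25} the adversary must return exactly $m$ points and the filter samples without
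replacement. Appendix~\ref{app} shows that this changes the adaptive value by $O(n/\sqrt m)$, so
our bounds are directly comparable with theirs.

\section{Proof of Theorem~\ref{thm:main}: Cubically many samples suffice}\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:main-f}
There is an absolute constant $C$ such that the following holds. Take any cost function of degree
at most $d$, where $d\ge2$, any budget $\eta>0$, and any $\eps\in(0,1)$. If
\[
m\ \ge\ C\,\frac{n^3\ln^2 d}{\eps^2}\Big(1+\frac{\ln^2(1/\eps)}{\sqrt n}\Big),
\]
then $|\gap(\A,\D,m)|\le\eps$ for every $\A:\X^n\to[0,1]$ and every $\D$.
\end{theorem}

\paragraph{Proof overview.}
The inequality $\gap\ge-\eps$ is the easy direction and follows from Lemma~\ref{lem:round}. For the
other direction, Lemma~\ref{lem:env} expresses the gap through the generalization error of a function
$u:\X\to[-1,1]$. The number $u(x)$ is what a clean point $x$ is worth to the adversary.
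Lemma~\ref{lem:approx} approximates $u$ from a small number of corrupted points, and
Lemma~\ref{lem:comp} shows that functions with such short descriptions generalize.

\subsection{Reduction to a single statistical query}

Rescale $c$ so that $\eta=1$. We first replace the budget by a smooth penalty. Let
$Z=\{(x,y):c(x,y)\le m\}$. A \emph{kernel} $K$ assigns to each $x$ a distribution $K(\cdot\mid x)$ on
$\{y:(x,y)\in Z\}$. We write $PK$ for the measure $P(x)K(y\mid x)$ on $Z$. For $z_i=(x_i,y_i)$, let
$f(z_1,\dots,z_n)$ be the average of $\A$ over all orderings of $y_1,\dots,y_n$. Define
\[
H(\mu)=\E_{\mu^n}[f],\qquad
\tilde H(\mu)=H(\mu)-m\,(\mu(c)-1)_+^2,\qquad
\tilde F(P)=\max_K\tilde H(PK).
\]

\begin{lemma}\label{lem:pen}
For every distribution $P$, we have $F(P)-n/m\le\tilde F(P)\le F(P)+n^2/(4m)$.
\end{lemma}
\begin{proof}
A coupling of cost at most $1$ has mass at most $1/m$ outside $Z$. Replacing each such pair $(x,y)$ by
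$(x,x)$ gives the first inequality. For the second, suppose $\mu=PK$ has cost $1+a$ with $a\ge0$. Mix
$K$ with the identity kernel, giving the latter weight $a/(1+a)$. The result has cost $1$, and $H$
changes by at most $na$. Hence $\tilde H(\mu)\le F(P)+na-ma^2\le F(P)+n^2/(4m)$.
\end{proof}

For the rest of this section, $S\sim\D^m$, $P=\U(S)$, and $P_t=(1-t)\D+tP$. For each $S$ and
$t\in(0,1)$, fix a kernel $K$ attaining $\tilde F(P_t)$, and define
\begin{gather*}
\mu=P_tK,\qquad
\gamma(z)=\E_{z_2,\dots,z_n\sim\mu}[f(z,z_2,\dots,z_n)]-H(\mu),\qquad
\lambda=\frac{2m}{n}(\mu(c)-1)_+,\\
u(x)=\max_{y:(x,y)\in Z}\{\gamma(x,y)-\lambda c(x,y)\}.
\end{gather*}
All of these depend on $S$ and $t$. Since $|\gamma|\le1$ and $c(x,x)=0$, we have $|u|\le1$. Comparison
with the identity kernel gives $\tilde H(\mu)\ge0$. So $(\mu(c)-1)_+\le m^{-1/2}$, and
$0\le\lambda\le2\sqrt m$.

\begin{lemma}\label{lem:env}
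Every $(x,y)$ in the support of $\mu$ satisfies $u(x)=\gamma(x,y)-\lambda c(x,y)$. Moreover,
\[
\E_S[\tilde F(P)]-\tilde F(\D)=n\int_0^1\E_S[(P-\D)(u)]\,dt .
\]
\end{lemma}
\begin{proof}
The function $\tilde H$ is continuously differentiable. By the symmetry of $f$, its derivative at
$\mu$ in a direction $\nu$ of total mass zero is $n\,\nu(\gamma-\lambda c)$. If $\mu(x,y)>0$, then $K$
can be changed to move a little mass from $(x,y)$ to any $(x,y')\in Z$. This cannot increase
$\tilde H$, which proves the first claim.

For fixed $S$, the function $G(t)=\tilde F(P_t)$ is a maximum of uniformly Lipschitz functions, so it
is the integral of its derivative. Let $t$ be a point of differentiability and $K$ the kernel chosen at
$t$. The function $s\mapsto G(s)-\tilde H(P_sK)$ is nonnegative and vanishes at $t$, so its derivative
at $t$ is zero. Therefore
\[
G'(t)=n\,\big((P-\D)K\big)(\gamma-\lambda c)=n\,(P-\D)(u).
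\]
The last step uses the first claim and that the support of $P_t$ contains those of $P$ and $\D$. Now
integrate, and average over the finitely many values of $S$.
\end{proof}

\subsection{Describing the query with few points}

We need an estimator of $\gamma$ that is unbiased everywhere and has small variance at a typical point
of $\mu$. Its variance may be large at the pairs that the adversary does not use.

\begin{lemma}\label{lem:W}
There is a function $W:Z\times Z^{2n}\to[-1,1]$, depending only on $f$, with the following properties.
If $\vec z\sim\mu^{2n}$, then $\E[W(z;\vec z)]=\gamma(z)$ for every $z\in Z$. If in addition $z\sim\mu$
is independent of $\vec z$, then $\E[W(z;\vec z)^2]\le1/n$.
\end{lemma}
\begin{proof}
For $n\le s\le 2n$, let $U_s$ be the average of $f(z_T)$ over the $n$-element sets $T\subseteq[s]$. Let
$W_s(z)$ be the average of $f(z,z_T)$ over the $(n-1)$-element sets $T\subseteq[s]$, minus $U_s$. Put
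$W=\frac1n\sum_{s=n}^{2n-1}W_s$. Each $W_s(z)$ lies in $[-1,1]$ and has mean $\gamma(z)$.

Splitting the sets in $U_{s+1}$ according to whether they contain $s+1$ gives
\[
W_s(z_{s+1})=\frac{s+1}{n}\,(U_{s+1}-U_s).
\]
Also, $U_{s+1}$ is the average of the $s+1$ copies of $U_s$ obtained by leaving out one point. So
$\E[U_sU_{s+1}]=\E[U_{s+1}^2]$ by symmetry, and $\E[W_s(z)^2]\le4(\E U_s^2-\E U_{s+1}^2)$ for
$z\sim\mu$. By convexity and telescoping,
\[
\E[W^2]\le\frac4n\big(\E U_n^2-\E U_{2n}^2\big)\le\frac4n\operatorname{Var}(U_n)\le\frac1n.\qedhere
\]
\end{proof}

Given $S$ and $t$, draw an infinite stream of independent pairs from $\mu$ and cut it into batches of
$2n$ pairs. Let $W^{(l)}(z)$ be the estimator of Lemma~\ref{lem:W} computed from batch $l$. Let
$b=2+\lceil\ln d\rceil$, and let $\hat\lambda$ be $\lambda$ rounded down to a multiple of $m^{-2}$. For
$j\ge0$ define
\begin{gather*}
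r_j=b\,4^j,\qquad
\theta_j=\tfrac12\min(1,n^{1/4}2^{-j}),\qquad
\delta_j=4^{-j}+n^{-1/4}2^{-j},\\
\gamma_j(z)=\frac1{\theta_jr_j}\sum_{l=1}^{r_j}\ln\big(1+\theta_jW^{(l)}(z)\big),\qquad
u_j(x)=\max_{y:(x,y)\in Z}\{\gamma_j(x,y)-\hat\lambda c(x,y)\}.
\end{gather*}
The logarithm lowers the estimate at pairs of high variance. This prevents an unused pair from
winning the maximum by chance.

\begin{lemma}\label{lem:approx}
Suppose $m\ge\max(n,4^j)$. For every $S$ and $t$, we have $\E[P_t((u_j-u)^2)]\le(5\delta_j)^2$, where
the expectation is over the stream.
\end{lemma}
\begin{proof}
Write $r=r_j$ and $\theta=\theta_j$. Let $z=(x,y)\sim\mu$ be independent of the stream, so that
$x\sim P_t$. On $Z$ we have $0\le(\lambda-\hat\lambda)c\le1/m$. Together with the first claim of
Lemma~\ref{lem:env}, this gives
\begin{equation}\label{eq:sandwich}
-\big(\gamma(z)-\gamma_j(z)\big)_+\ \le\ u_j(x)-u(x)\ \le\
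\max_{y':(x,y')\in Z}\big(\gamma_j(x,y')-\gamma(x,y')\big)_++\frac1m .
\end{equation}

Consider the right side. For every fixed $z'\in Z$, independence of the batches gives
\[
\E\big[e^{\theta r(\gamma_j(z')-\gamma(z'))}\big]=(1+\theta\gamma(z'))^re^{-\theta r\gamma(z')}\le1.
\]
By Markov's inequality and a union bound, the maximum in \eqref{eq:sandwich} exceeds
$(\ln d+s)/(\theta r)$ with probability at most $e^{-s}$, for all $s\ge0$. So its $2$-norm is at most
$(\ln d+\sqrt2)/(\theta r)\le b/(\theta r)$.

For the left side, use $\ln(1+a)\ge a-a^2$ for $a\ge-\frac12$ to get
\[
\gamma(z)-\gamma_j(z)\le\Big|\gamma(z)-\frac1r\sum_lW^{(l)}(z)\Big|+\frac\theta r\sum_lW^{(l)}(z)^2 .
\]
By Lemma~\ref{lem:W} and $W^4\le W^2$, the two terms have $2$-norms at most $1/\sqrt{nr}$ and
$\theta/\sqrt n$. In total,
\[
\|u_j(x)-u(x)\|_2\le\frac b{\theta r}+\frac1m+\frac1{\sqrt{nr}}+\frac\theta{\sqrt n}
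\le2\delta_j+\delta_j+\delta_j+\delta_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:comp}
Let $S=(x_1,\dots,x_m)\sim\D^m$, and fix $I\subseteq[m]$ with $|I|\le k$. Let $\mathcal G$ be a set of
at most $L$ real functions on $\X$ that is determined by $(x_i)_{i\in I}$. Let $g$ be a random element
of $\mathcal G$, which may depend arbitrarily on $S$. Then for every $\alpha>0$,
\[
\E[(P-\D)(g)]\le\frac{k+\ln L}{\alpha m}+\frac\alpha2\,\E[(P+\D)(g^2)].
\]
\end{lemma}
\begin{proof}
Condition on $(x_i)_{i\in I}$. For a fixed $h\in\mathcal G$ put
\[
\xi_i(h)=\alpha h(x_i)-\tfrac{\alpha^2}2h(x_i)^2-\D\big(\alpha h+\tfrac{\alpha^2}2h^2\big).
\]
We always have $\xi_i(h)\le1$, because $\pm a-a^2/2\le\frac12$. For $i\notin I$ we have
$\E[e^{\xi_i(h)}]\le1$, because $e^{a-a^2/2}\le1+a+a^2/2$ for all real $a$. (The logarithm of the right
side minus that of the left has derivative $a(2+a+a^2)/(2+2a+a^2)$, so it is smallest at $a=0$.) Hence
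$\E\sum_{h\in\mathcal G}\exp(\sum_i\xi_i(h))\le Le^k$. Jensen's inequality gives
$\E\sum_i\xi_i(g)\le k+\ln L$. Divide by $\alpha m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main-f}}

Let $J=\lceil\log_2(C_1n/\eps)\rceil$ for a large absolute constant $C_1$. If $C$ is large enough in
terms of $C_1$, then $m\ge\max(n,4^J)$. Fix $t\in(0,1)$ and put $\tau=\min(t,1-t)$, so that
$P+\D\le P_t/\tau$.

We generate the stream in two steps. First, independently of $S$, draw a sequence $\omega$ of
independent \emph{slots}. A slot holds a fresh draw from $\D$ with probability $1-t$, and a uniform
index in $[m]$ with probability $t$. Second, for each slot, let $x$ be the fresh draw or the indexed
point of $S$, and draw $y\sim K(\cdot\mid x)$. Given $S$, the resulting pairs are independent with law
$\mu$, as required.

Set $u_{-1}=0$ and $g_j=u_j-u_{j-1}$. The function $g_j$ is determined by $\hat\lambda$ and the first
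$k_j=2nb\,4^j$ pairs of the stream. Condition on $\omega$, which does not change the law of $S$, and let
$I$ be the set of indices in the first $k_j$ slots. The points $(x_i)_{i\in I}$ fix the first coordinates
of these $k_j$ pairs. There are at most $d^{k_j}$ choices for the second coordinates and at most $3m^3$
for $\hat\lambda$. Apply Lemma~\ref{lem:comp}, average over $\omega$, and then optimize $\alpha$:
\[
\E[(P-\D)(g_j)]\le\sqrt{\frac{2\big(k_j(1+\ln d)+\ln(3m^3)\big)}{m}}\cdot\sqrt{\E[(P+\D)(g_j^2)]}.
\]
For $j\le J$ the last factor is at most $25\delta_j/\sqrt\tau$. This follows from
Lemma~\ref{lem:approx} and the triangle inequality, using $\delta_{j-1}\le4\delta_j$ for $j\ge1$ and
$|u|\le1\le\delta_0$ for $j=0$. For the remainder, Cauchy--Schwarz gives
\[
\E[(P-\D)(u-u_J)]\le\sqrt{2\,\E[(P+\D)((u-u_J)^2)]}\le5\sqrt2\,\delta_J/\sqrt\tau .
\]

Now write $u=\sum_{j=0}^Jg_j+(u-u_J)$ and add these bounds. We have
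$\sum_{j\le J}2^j\delta_j\le2+(J+1)n^{-1/4}$ and $\sum_j\delta_j\le4$. We also have
$\int_0^1\tau^{-1/2}dt=2\sqrt2$. Lemmas~\ref{lem:pen} and~\ref{lem:env} therefore yield
\begin{equation}\label{eq:final}
\gap(\A,\D,m)\le O\left(\sqrt{\frac{n^3\,b\ln d}{m}}\Big(1+\frac J{n^{1/4}}\Big)
+n\sqrt{\frac{\ln m}m}+\frac n{2^J}+\frac{n^2}m\right),
\end{equation}
with an absolute implied constant. The third term contributes at most $\eps/4$ if $C_1$ is large. We have
$b=O(\ln d)$ and $J/n^{1/4}=O(1+\ln(1/\eps)/n^{1/4})$. The hypothesis on $m$ also implies
$m=\Omega(Cn^2\eps^{-2}\ln(en/\eps))$. So the other terms contribute at most $\eps/4$ each if $C$ is
large. Finally, Lemma~\ref{lem:round} gives $\gap\ge-5n/\sqrt m-n^2/m\ge-\eps$. \qed

\section{Proof of Theorem~\ref{thm:std}: The three standard models}

\begin{theorem}[Formal version of Theorem~\ref{thm:std}]\label{thm:std-f}
Let $\eta\in(0,1)$ and $\exp(-n^{1/4})\le\eps<1$. Then $|\gap(\A,\D,m)|\le\eps$ for all $\A$ and $\D$
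provided that
\[
m\ge\frac{Cn^3\ln|\X|}{\eps^2}\ \text{ (nasty)},\qquad
m\ge\frac{Cn^3}{(1-\eta)^3\eps^2}\ \text{ (subtractive)},\qquad
m\ge\frac{Cn^2\ln|\X|}{\eps^2}\ \text{ (additive)},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Nasty noise.} We repeat Section~\ref{sec:main} with $d=|\X|$, but with $b=2$ and a different $u_j$.
After rescaling, every change costs $1/\eta$. The value $\gamma(x,y)$ depends only on $y$. Hence
\[
u(x)=\max\{\gamma(x,x),\beta\},\qquad\text{where }\
\beta=\max\big\{-1,\ \max_y\gamma(y,y)-\lambda/\eta\big\}.
\]
(If $1/\eta>m$, then $Z$ is the diagonal and we take $\beta=-1$.) Round $\beta$ up to a multiple
$\hat\beta$ of $1/m$, and define $u_j(x)=\max\{\gamma_j(x,x),\hat\beta\}$.

The right inequality in \eqref{eq:sandwich} now holds with the single term $y'=x$. The left inequality
is immediate if $y=x$. If $y\ne x$, it holds because $u(x)=\gamma(x,y)-\lambda/\eta\le\hat\beta\le u_j(x)$.
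No union bound is needed, so Lemma~\ref{lem:approx} holds with $b=2$. With $\hat\beta$ in place of
$\hat\lambda$, the rest of the proof gives \eqref{eq:final} with $b=2$, as required.

\smallskip
\emph{Subtractive noise.} As in~\cite{BV25}, add a symbol $\varnothing$ to the domain. Let
$c(x,\varnothing)=1$ for $x\in\X$, and give all other changes infinite cost. This cost has degree $2$. Let
$\mathcal B$ read $n'=\lceil(2n+8\ln(3/\eps))/(1-\eta)\rceil=O(n/(1-\eta))$ points. It runs $\A$ on the
first $n$ of them other than $\varnothing$, and rejects if there are too few. Under any corruption of a
distribution $P$ on $\X$, there are too few with probability at most $\eps/3$, by a Chernoff bound. The
possible laws of a point conditioned on not being $\varnothing$ are exactly the distributions
$Q\le P/(1-\eta)$. So the oblivious values of $\A$ and $\mathcal B$ differ by at most $\eps/3$ at every
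$P$. Apply Theorem~\ref{thm:main-f} to $\mathcal B$ with error $\eps/3$.

\smallskip
\emph{Additive noise.} We may assume that $\A$ is symmetric. For $T\in\X^k$ with $0\le k\le n$, let
$g_T(P)=\E_{P^{n-k}}[\A(T,\cdot)]$. The acceptance probability under $(1-\eta)P+\eta\mathcal E$ is a convex
combination of the numbers $g_T(P)$, with weights that do not depend on $P$. Hence
\[
|F(\U(S))-F(\D)|\le\max_T|g_T(\U(S))-g_T(\D)|.
\]
Each $g_T(\U(S))$ is within $n^2/m$ of its without-replacement version $\hat g_T$. The latter is a
U-statistic of order at most $n$ with mean $g_T(\D)$ and kernel in $[0,1]$. By
Hoeffding~\cite[Section~5]{Hoe63}, such a statistic satisfies
$\E e^{\alpha(\hat g_T-\E\hat g_T)}\le e^{\alpha^2/(8\lfloor m/n\rfloor)}$ for all real $\alpha$. There are
at most $2|\X|^n$ choices of $T$, so
\[
|\gap(\A,\D,m)|\le\sqrt{\frac{\ln(4|\X|^n)}{2\lfloor m/n\rfloor}}+\frac{n^2}m\le\eps.\qedhere
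\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}: The bounds are tight}

In this section and the next, $\eta\in(0,\frac14]$ is fixed and implied constants may depend on it. We
assume that $n$ is sufficiently large and that $\exp(-n^{1/4})\le\eps\le\eps_0$ for a sufficiently small
constant $\eps_0=\eps_0(\eta)$. We treat four settings together, with the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
Setting & $N$ & $\kappa$\\
\hline
Subtractive noise, $|\X|\ge2n+1$ & $n$ & $n$\\
A suitable cost of degree at most $d$, for any $d\ge5$ & $\Theta(n\log^2 d)$ & $n$\\
Nasty noise, $|\X|\ge n^3$ & $\Theta(n\log|\X|)$ & $n$\\
Additive noise, $|\X|\ge n^3$ & $\Theta(n\log|\X|)$ & $\sqrt n$\\
\hline
\end{tabular}
\end{center}
In each setting, $\kappa^2N/\eps^2$ is the corresponding bound in Table~\ref{tab}.

\begin{theorem}[Formal version of Theorem~\ref{thm:lb}]\label{thm:lb-f}
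In each setting there is an algorithm $\A:\X^n\to\{0,1\}$ such that for every $m\ge1$, some $\D$ has
\[
\gap(\A,\D,m)\ge\Omega\big(\min(1,\kappa\sqrt{N/m})\big)-e^{-\Omega(n)}.
\]
In particular, if $\A_{\rm sub}$ is $(n,m,\eps)$-equivalent to $\A$, then $m=\Omega(\kappa^2N/\eps^2)$.
\end{theorem}

\paragraph{Proof overview.}
Clean points fall into $N$ cells and carry a random bit. To make $\A$ accept, the adversary must choose one
bit for each cell and pay for the points that disagree with it. The adaptive adversary chooses the sample
majorities, which saves about $\sqrt{N/m}$. We arrange for the oblivious adversary to fall short by this
amount, and $\A$ amplifies the shortfall by a factor of $\kappa$.

\subsection{Four tests for the minority mass}

The \emph{clean points} are a dummy point $\bot$ and the triples $(i,s,v)$ with a cell $i\in[N]$, a bit
$s\in\{0,1\}$, and a tag $v$ from a finite set. Only the second setting uses tags, and we omit them
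elsewhere. The \emph{minority mass} of a distribution $P$ on clean points is
\[
\mm(P)=\sum_{i\in[N]}\min\{P(i,0),P(i,1)\},
\]
where $P(i,s)$ is summed over tags. For $w\in[2\eta,1]$ and $\theta\in[-1,1]^N$, the distribution
$\D_{w,\theta}$ gives mass $1-w$ to $\bot$ and mass $w(1+(-1)^s\theta_i)/(2N)$ to $(i,s)$, with an
independent uniform tag. Its minority mass is $\frac w2(1-\frac1N\sum_i|\theta_i|)$.

\begin{lemma}\label{lem:gadget}
In each setting there are an algorithm $\A:\X^n\to\{0,1\}$ and a number $h\in[0,1]$ such that:
\begin{enumerate}
\item[(a)] For every $P$ on clean points, $F(P)\ge h-O(\kappa)(\mm(P)-\eta)_+-e^{-\Omega(n)}$.
\item[(b)] If $\D=\D_{w,\theta}$ has $\mm(\D)=\eta+\Delta$ with $\Delta\ge0$, then
$F(\D)\le h-\Omega(\min(1,\kappa\Delta))$.
\end{enumerate}
\end{lemma}

The first two constructions use the following second-moment bound.

\begin{fact}\label{fact:conflict}
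Let ``conflict'' be a symmetric relation. Suppose each point conflicts with a set of $Q$-mass at most $2/n$,
and two independent draws from $Q$ conflict with probability $p$. Then $n$ independent draws contain a
conflicting pair with probability $\Omega(\min(1,n^2p))$.
\end{fact}
\begin{proof}
Let $Y$ count the conflicting pairs, so that $\E Y=\binom n2p$. Separating disjoint, equal, and overlapping
pairs gives $\E Y^2\le(\E Y)^2+\E Y+n(n-1)(n-2)p\cdot\frac2n\le(\E Y)^2+5\E Y$. By Cauchy--Schwarz,
$\Pr[Y>0]\ge\E Y/(\E Y+5)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We take $h=1$ except for additive noise. Ties between majority bits are broken arbitrarily.

\medskip\noindent\textbf{Subtractive noise.}
Let $N=n$, and say that $(i,0)$ conflicts with $(i,1)$. The algorithm accepts if it sees no conflict. For (a),
delete as much minority mass as the budget allows. After normalization at most $(\mm(P)-\eta)_+/(1-\eta)$
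remains, and $\A$ accepts unless it draws a minority point.

For (b), let $Q\le\D/(1-\eta)$. The deleted measure $\nu=\D-(1-\eta)Q$ is nonnegative and has mass $\eta$.
Fix a cell $i$, and write $a_s=\D(i,s)$ and $\nu_s=\nu(i,s)$. Then
\[
Q(i,0)\,Q(i,1)\ge(a_0-\nu_0)(a_1-\nu_1)\ge\max(a_0,a_1)\big(\min(a_0,a_1)-\nu_0-\nu_1\big)_+ .
\]
Since $\max(a_0,a_1)\ge w/(2n)$, summing over cells gives $p\ge w\Delta/n$. Each cell has $Q$-mass at most
$2/n$, so Fact~\ref{fact:conflict} applies.

\medskip\noindent\textbf{A cost of degree at most $d$.}
Let $B=\lfloor\log_4(d-1)\rfloor$ and $N=nB^2$. Cells are triples $(j,a,b)\in[n]\times[B]\times[B]$, and tags
lie in $\mathbb F_2^B$. The adversary may \emph{annotate} a clean point $(j,a,b,s,v)$ by appending two vectors
$\row,\col\in\mathbb F_2^B$, at cost $\mathbf 1[\row_b\ne s]$. The domain consists of the clean and annotated
points, and all other changes have infinite cost. The degree is $1+4^B\le d$. (When $d\ge n$ we also have
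$\log|\X|=\Theta(\log d)$.)

Two annotated points, the second written with primes, conflict if
\[
j=j'\quad\text{and}\quad
\big(\langle\row,v'\rangle\ne\col'_a\ \text{ or }\ \langle\row',v\rangle\ne\col_{a'}\big).
\]
The algorithm accepts if every point other than $\bot$ is annotated and no two points conflict.

For (a), let $M_j$ be the matrix whose $(a,b)$ entry is the majority bit of cell $(j,a,b)$. Annotate
$(j,a,b,s,v)$ with the $a$th row of $M_j$ and with $\col=M_jv$. No conflicts arise, and the cost is $\mm(P)$.
If this exceeds $\eta$, leave minority mass $\mm(P)-\eta$ unannotated. Then $\A$ rejects with probability at
most $n(\mm(P)-\eta)_+$.

For (b), let $Q$ be a corruption of $\D$. Every clean point other than $\bot$ has an annotation of cost zero,
and annotating such a point never turns acceptance into rejection. So we may assume that all of them are
annotated. Let $\row^*$ be a most likely value of $\row$ given $(j,a)$. The bit $\row^*_b$ depends only on the
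cell, so
\[
\eta\ \ge\ Q[\row_b\ne s]\ \ge\ Q[\row^*_b\ne s]-Q[\row\ne\row^*]\ \ge\ \mm(\D)-Q[\row\ne\row^*],
\]
where all events exclude $\bot$. Thus $Q[\row\ne\row^*]\ge\Delta$.

Draw a point from $Q$, and draw $\widetilde\row$ independently from the law of $\row$ given $(j,a)$. Two
independent draws agree with probability at most the largest atom. So with probability at least $\Delta$, the
point is not $\bot$ and $\row\ne\widetilde\row$. A second, independent point from $Q$ has $j'=j$ with
probability $w/n$, and its tag $v'$ is then uniform. Hence with probability at least $w\Delta/(2n)$ we have
$j'=j$ and $\langle\row,v'\rangle\ne\langle\widetilde\row,v'\rangle$. In that event one of the two inner
products differs from $\col'_a$. Since $(j,a,\row)$ and $(j,a,\widetilde\row)$ have the same law, we get
$p\ge w\Delta/(4n)$. Each value of $j$ has mass at most $1/n$, so Fact~\ref{fact:conflict} applies.

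\medskip\noindent\textbf{A code for the last two settings.}
Let $q$ be the largest power of two with $q^2\le|\X|/2$. Let $k=\lfloor\eta n/4\rfloor$ and $N=k\log_2q$. As
$|\X|\ge n^3$ and $n$ is large, we have $q\ge2k$, and $\X$ has room for the $2N+1$ clean points and a disjoint
set $\mathbb F_q^2$ of \emph{message points}. Identify $\{0,1\}^N$ with the polynomials over $\mathbb F_q$ of
degree less than $k$.

The algorithm takes the first $k$ message points in its sample with distinct first coordinates, and
interpolates them to obtain $\sigma\in\{0,1\}^N$. If there are too few, it sets $\sigma=0$. It then counts the
number $Y$ of clean points $(i,s)$ in its sample with $s\ne\sigma_i$.

Given $P$, let $\mathcal M$ be uniform on the graph of the polynomial that encodes the majority bits of $P$.
Suppose the restriction of $Q$ to message points is $\eta\mathcal M$. Until $k$ distinct first coordinates have
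been seen, each draw provides a new one with probability at least $\eta/2$. So $\sigma$ is the majority string
except with probability $e^{-\Omega(n)}$.

\medskip\noindent\textbf{Nasty noise.}
The algorithm accepts if $Y=0$. For (a), remove mass $\eta$ from $P$, starting with the minority points, and add
$\eta\mathcal M$. The remaining minority mass is $(\mm(P)-\eta)_+$, and a union bound gives the claim.

For (b), let $Q$ be a corruption of $\D$, and let $\pi$ be its mass outside the message points. For every fixed
$\sigma$, the clean points that disagree with $\sigma$ have $Q$-mass at least $\mm(\D)-\eta=\Delta$. Condition on
the positions and values of the message points in the sample, which fixes $\sigma$. Each other point
independently contributes to $Y$ with probability at least $\Delta/\pi$. Hence
$\Pr[Y=0]\le\E[(1-\Delta/\pi)^{\Bin(n,\pi)}]=(1-\Delta)^n$.

\medskip\noindent\textbf{Additive noise.}
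The algorithm accepts if $Y\le y_0:=\lfloor\eta(1-\eta)n\rfloor$. Let
$\Psi(x)=\Pr[\Bin(n,(1-\eta)x)\le y_0]$ and $h=\Psi(\eta)$. The corruption $(1-\eta)P+\eta\mathcal M$ shows that
$F(P)\ge\Psi(\mm(P))-e^{-\Omega(n)}$.

Under any corruption $(1-\eta)\D+\eta\mathcal E$, condition on the positions and values of the draws from
$\mathcal E$. This fixes $\sigma$, and each other draw independently contributes to $Y$ with probability at least
$\mm(\D)$. So $F(\D)\le\Psi(\mm(\D))$. Finally,
\[
-\Psi'(x)=(1-\eta)\,n\,\Pr[\Bin(n-1,(1-\eta)x)=y_0].
\]
By Stirling's formula this is $O(\sqrt n)$ for all $x\in[0,1]$, and $\Omega(\sqrt n)$ for
$x\in[\eta,\eta+n^{-1/2}]$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb-f}}

Let $\A$ be the algorithm of Lemma~\ref{lem:gadget}. Put $\Delta=\frac\eta4\min(1,\sqrt{N/m})$ and
$w=2(\eta+\Delta)$, and let $\D=\D_{w,0}$. Since $\mm(\D)=\eta+\Delta$, part (b) gives
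\begin{equation}\label{eq:obl}
F(\D)\le h-\Omega\big(\min(1,\kappa\sqrt{N/m})\big).
\end{equation}

Let $P=\U(S)$ for $S\sim\D^m$. Let $R_i$ be the number of sample points in cell $i$ with bit $0$, minus the number
with bit $1$. For $\ell=wm/N$ we have $\E R_i^2=\ell$ and $\E R_i^4\le\ell+3\ell^2$. H\"older's inequality gives
$\E|R_i|\ge(\E R_i^2)^{3/2}(\E R_i^4)^{-1/2}\ge\ell/\sqrt{1+3\ell}$. Hence
\[
\E[\mm(P)]=\frac w2-\frac1{2m}\sum_i\E|R_i|\le\frac w2-\frac{\eta}{\sqrt{1+3m/N}}\le\frac w2-2\Delta=\eta-\Delta .
\]

Changing one sample point changes $\mm(P)$ by at most $1/m$. So its variance is at most $1/m$ by the Efron--Stein
inequality, and $\E(\mm(P)-\eta)_+\le m^{-1/2}$. Moreover, $\mm(P)=0$ unless two sample points share a cell.
Combining this with Chebyshev's inequality gives
\[
\Pr[\mm(P)>\eta]\le\min\Big(\frac{m^2}N,\ \frac1{m\Delta^2}\Big)=O(N^{-1/3}).
\]
Now use part (a), together with $F\ge0$ and $h\le1$:
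\begin{align*}
\E[F(P)]&\ge h-O\big(\min(N^{-1/3},\kappa/\sqrt m)\big)-e^{-\Omega(n)}\\
&\ge h-O(N^{-1/3})\min(1,\kappa\sqrt{N/m})-e^{-\Omega(n)}.
\end{align*}
As $N=\Omega(n)$ is large, subtracting \eqref{eq:obl} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:all}: No transformation is much better than subsampling}

\begin{theorem}[Formal version of Theorem~\ref{thm:all}]\label{thm:all-f}
In any of the four settings, suppose that $\ln N\le n^{1/4}$, and let $\A$ be the algorithm of
Lemma~\ref{lem:gadget}. If some algorithm $\A'$ is $(n,m,\eps)$-equivalent to $\A$, then
\[
m=\Omega\left(\frac{\kappa^2N}{\eps^2\log(N/\eps)}\right).
\]
\end{theorem}

As noted in~\cite{BLMT22}, an equivalent algorithm yields an estimator of $F(\D)$. For our $\A$, this amounts to
estimating $\sum_i|\theta_i|$, so the following priors apply.

\begin{fact}[{\cite[Lemma~1 and the remark following it]{CL11}}]\label{fact:CL}
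For every even $L>0$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$,
and for which $\int|t|\,d\nu_1-\int|t|\,d\nu_0=\Omega(1/L)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:all-f}]
Let $L=2\lceil\log_2(N/\eps)\rceil=O(n^{1/4})$. Let $a=C_2L\eps/\kappa$ for a large constant $C_2$. Since
$\kappa\ge\sqrt n$, we have $a\le\frac12$ for large $n$. Write $M_\iota=\int|t|\,d\nu_\iota$ and
$g=(M_1-M_0)/3=\Omega(1/L)$. Choose $w\in[2\eta,4\eta]$ so that $\frac w2(1-a(M_1-g))=\eta$. Under \emph{prior}
$\iota\in\{0,1\}$, draw $t_1,\dots,t_N$ independently from $\nu_\iota$, and let $\D=\D_{w,\theta}$ with
$\theta_i=at_i$.

By Hoeffding's inequality, each of the following holds except with probability
$e^{-2Ng^2}=e^{-\Omega(\sqrt n)}\le\eps$.
\begin{itemize}
\item Under prior $1$, we have $\frac1N\sum_i|t_i|\ge M_1-g$. Then $\mm(\D)\le\eta$, and $F(\D)\ge h-\eps$ by
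Lemma~\ref{lem:gadget}(a).
\item Under prior $0$, we have $\frac1N\sum_i|t_i|\le M_1-2g$. Then $\mm(\D)\ge\eta+\eta ag$, and $F(\D)\le h-7\eps$
by Lemma~\ref{lem:gadget}(b), provided $C_2$ is large and $\eps_0$ is small.
\end{itemize}
So the means of $F(\D)$ under the two priors differ by at least $4\eps$. Let $\phi(S)\in[0,1]$ be the supremum of
$\A'$ over the corruptions of $S$. Equivalence gives $|\E_{\D^m}[\phi]-F(\D)|\le\eps$ for all $\D$. The laws of the
clean sample $S$ under the two priors are therefore at total variation distance at least $2\eps$.

Suppose now that $ma^2/N\le L/(4e)$. The positions of $\bot$, the cells, and the tags in $S$ have a law that does not
depend on $\theta$, so we condition on them. The bit strings in different cells are then independent. In a cell with
$\ell$ points, the density of the bit string with respect to the uniform distribution is
\[
\sum_{T\subseteq[\ell]}a^{|T|}\Big(\int t^{|T|}\,d\nu_\iota\Big)\prod_{r\in T}(-1)^{s_r}.
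\]
By Cauchy--Schwarz, Parseval, and Fact~\ref{fact:CL}, the squared total variation distance between the two laws of
this string is at most $\sum_{l>L}\binom\ell la^{2l}$. Since $\ell\sim\Bin(m,w/N)$, we have
$\E\binom\ell l\le(m/N)^l/l!$. So the expected squared distance is at most
\[
\sum_{l>L}\Big(\frac{e\,ma^2}{Nl}\Big)^l\le\sum_{l>L}4^{-l}\le4^{-L}.
\]
Summing the distances over cells, the two laws of $S$ are within $N2^{-L}\le\eps$, a contradiction. Hence
$m>NL/(4ea^2)=\Omega(\kappa^2N/(\eps^2L))$.
\end{proof}

\appendix
\section{Technical remarks}\label{app}

\paragraph{Samples of fixed size.}
In the convention of~\cite{BV25}, the adversary replaces $x_1,\dots,x_m$ by $y_1,\dots,y_m$ subject to
$\sum_ic(x_i,y_i)\le\eta m$. The algorithm $\A$ then receives $n$ of the $y_i$, drawn without replacement. Let $V$ be
the largest acceptance probability this adversary can achieve on $S\sim\D^m$. The next lemma compares the two
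conventions. It also gives the easy direction of the equivalence, a version of which appears in~\cite{BV25}.

\begin{lemma}\label{lem:round}
For every cost function and every $m\ge n$,
\[
V\ge F(\D)-\frac{5n}{\sqrt m}\qquad\text{and}\qquad
-\frac{n^2}m\le\E[F(\U(S))]-V\le\frac{5n}{\sqrt m}+\frac{n^2}m .
\]
In particular, $\gap(\A,\D,m)\ge-5n/\sqrt m-n^2/m$.
\end{lemma}
\begin{proof}
The uniform distribution on $y_1,\dots,y_m$ is a corruption of $\U(S)$. Hence $V\le\E[F(\U(S))]+n^2/m$.

For the other two bounds, consider independent pairs $(x_i,y_i)$ with $\sum_i\E c(x_i,y_i)\le\eta m$. Let $T(s)$ be
the number of pairs whose cost exceeds $s$, and let $R=\lceil\sup_{s\ge0}(T(s)-\E T(s))\rceil$. Undo the $R$ most
expensive changes by resetting $y_i=x_i$. The remaining cost is
\[
\int_0^\infty(T(s)-R)_+\,ds\le\int_0^\infty\E T(s)\,ds\le\eta m,
\]
so the result is always within budget. The sets counted by $T(s)$ are nested. Symmetrization therefore bounds the
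expected supremum by twice the expected maximum of an $m$-step simple random walk, which is at most $4\sqrt m$ in
total by Doob's inequality. So $\E R\le5\sqrt m$, and the subsample contains an undone change with probability at
most $5n/\sqrt m$.

First apply this to independent draws from an optimal coupling for $F(\D)$. Before the undoing, the subsample consists
of independent draws from the optimal corruption, so $V\ge F(\D)-5n/\sqrt m$. Next condition on $S$, and draw each
$y_i$ given $x_i$ from an optimal coupling for $F(\U(S))$. Before the undoing, the subsample is within total variation
distance $n^2/m$ of $n$ independent draws from that corruption. This gives the remaining bound.
\end{proof}

The difference between the conventions is thus of lower order than the gap in Theorem~\ref{thm:lb-f} for the nasty and
degree-$d$ costs, once $m$ exceeds a large constant times $n^2$. Both the upper and the lower bounds for these costs
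carry over to the convention of~\cite{BV25} in that range.

\end{document}
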